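# MINIMAX ESTIMATION OF A NORMAL MEAN SUBJECT TO A SMALL GAIN AT A POINT AND A LIMITED NUMBER OF OSCILLATIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X\sim N(\theta,1)$. Bickel (1982) showed that the mean squared error at $\theta=0$ can be lowered from $1$ to $1-t$ while its maximum rises by only $o(t^2)$. He suggested that this requires close imitation of an oscillating optimal rule. We solve the problem to first order, as $t\to0$, for estimates $\delta$ such that $x-\delta(x)$ decreases on at most $k$ bounded intervals and possibly in the two tails. Let $\kappa_N$ be the maximum of the sum of squares of the first $N$ Hermite functions. We

(1) Show that the least rise is $(1+o(1))\,t^2/(16\kappa_{k+1}^2)$ if $k$ is fixed or $k=o(\log(1/t))$. The lower bound holds uniformly in all $k$.

(2) Deduce that no redescending rule improves on soft thresholding to first order, that $k=2$ already multiplies the rise by $4/9$, and that a rise of $o(t^2)$ forces $k\to\infty$.

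(3) Prove the sharp inequality behind these results: a probability density which is a signed mixture of unit normal densities, with negative weight on at most $k$ bounded intervals and no positive weight inside them, is bounded by $\kappa_{k+1}$.

## I. THE PROBLEM

For an estimate $\delta$ write

$$M(\theta,\delta)=E_\theta(\delta(X)-\theta)^2,\qquad M(\delta)=\sup_\theta M(\theta,\delta),\qquad \psi(x)=x-\delta(x).$$

Let $\Delta(t)$ be the infimum of $M(\delta)-1$ subject to $M(0,\delta)\le 1-t$. This is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). Bickel (1982, Theorem 3.1) proved that $\Delta(t)/t^2\to0$ and $\Delta(t)/t^{2+\varepsilon}\to\infty$ as $t\to0$, for each $\varepsilon>0$.

The estimate of Efron and Morris (1971), now called soft thresholding, has an excess of exact order $t^2$. In the first note to his theorem Bickel suggests that doing better means following the oscillations of the optimal rule very closely. We determine what each oscillation is worth.

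Let $\mathcal C_k$ be the class of $\delta$ for which $\psi$ is locally bounded and there are points

$$a_0\le a_1\le\dots\le a_{2k}\le a_{2k+1},$$

finite except that $a_0=-\infty$ and $a_{2k+1}=\infty$ are allowed, such that

- $\psi$ is nondecreasing on each $(a_{2i},a_{2i+1})$, $0\le i\le k$;
- $\psi$ is nonincreasing on each $(a_{2i-1},a_{2i})$, $1\le i\le k$, and on $(-\infty,a_0)$ and $(a_{2k+1},\infty)$.

We call the intervals of the second kind *descents*. Jumps at the $a_i$ are unrestricted, and no symmetry is assumed. The classes increase with $k$.

The class $\mathcal C_0$ contains every rule with a nondecreasing $\psi$. It also contains every *redescending* rule, by which we mean one whose $\psi$ falls, rises and falls again. The soft, hard (pretest) and firm thresholding rules, the garrote and SCAD are all in $\mathcal C_0$. Put

$$\Delta_k(t)=\inf\{M(\delta)-1:\ \delta\in\mathcal C_k,\ M(0,\delta)\le1-t\}.$$

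Let $\phi$ be the standard normal density and $h_0,h_1,\dots$ its orthonormal Hermite polynomials. Define

$$\rho_N(x)=\phi(x)\sum_{n<N}h_n^2(x),\qquad \kappa_N=\max_x\rho_N(x),\qquad c_k=\frac1{16\,\kappa_{k+1}^2}.$$

The function $\rho_N$ is also the mean eigenvalue density, of total mass $N$, of the $N\times N$ Gaussian unitary ensemble.

**Theorem 1.1.** *For every $\varepsilon>0$ there are $t_0,\gamma>0$ such that, for $0<t<t_0$,*

$$\Delta_k(t)\ge(1-\varepsilon)\,c_kt^2\quad\text{for all }k\ge0,\tag{1.1}$$

$$\Delta_k(t)\le(1+\varepsilon)\,c_kt^2\quad\text{for }0\le k\le\gamma\log(1/t).\tag{1.2}$$

*The bound (1.2) is achieved by analytic, strictly increasing estimates, which are odd when $k$ is even.*

TABLE I. The Limit $c_k$ of $\Delta_k(t)/t^2$

| $k$ | 0 | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|---|
| $c_k$ | $\pi/8\approx.393$ | $\pi e/32\approx.267$ | $\pi/18\approx.175$ | $\approx.140$ | $8\pi/225\approx.112$ | $\sim\pi^2/(16k)$ |

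*Notes:*

(1) Soft thresholding at $m$ has $M(\delta)=1+m^2$ and $t=4\phi(0)m+O(m^2)$, so it attains $c_0$. (Bickel's report prints $\pi/2$ for this constant. His table agrees with $\pi/8$.)

(2) Bickel's suggestion is thus right about the order of magnitude, since an excess $o(t^2)$ needs unboundedly many oscillations. A constant factor, however, can be gained with very few. These are statements about the limit $t\to0$, and we claim no practical gain at moderate $t$.

(3) The closest earlier result we know is Bickel's Theorem 2.1. It shows soft thresholding optimal among rules whose unbiased risk estimate is largest at infinity, a class which omits the pretest rules. Later asymptotic work, such as Johnstone (1994) and the constrained risk inequality of Brown and Low (1996), is directed at large gains. Donoho, Johnstone and Montanari (2013) compare soft, firm and unrestricted rules numerically. Recent uses of the problem appear in Armstrong, Kline and Sun (2024) and Koenker and Gu (2026). We know of no earlier bound in terms of the number of oscillations.

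Section II proves the inequality for signed mixtures. Sections III and IV prove (1.1) and (1.2). Section V treats very large $k$ and the Lagrangian form of the problem.

## II. SIGNED NORMAL MIXTURES AND THE CONNECTION TO GAUSSIAN QUADRATURE

### The Constants

We first collect some classical facts (Szegő (1975)). The Hermite recurrences give $\rho_N'=-\phi h_Nh_N'$, so the local maxima of $\rho_N$ are the zeros of $h_N$. Put $y=\phi^{1/2}h_N$. At these zeros the Christoffel–Darboux formula gives $\rho_N=(y')^2$.

The function $(y')^2+(N+\frac12-\frac{x^2}4)y^2$ has derivative $-xy^2/2$. Hence $\rho_N$ is largest at the zeros of $h_N$ nearest the origin, and

$$\kappa_{2j+1}=\phi(0)\,(2j+1)\binom{2j}{j}4^{-j}.$$

Since $\kappa_N$ is nondecreasing, $\kappa_N\sim\sqrt N/\pi$. Table I follows.

### The Inequality

We say that a signed measure $\mu$ *has $n$ descents* if there are real $a_1\le\dots\le a_{2n}$ with

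$$\prod_{i=1}^{2n}(y-a_i)\,\mu(dy)\ge0.\tag{2.1}$$

Its descents are then the intervals $(a_{2i-1},a_{2i})$, which may be empty.

**Theorem 2.1.** *Let $\mu$ be a finite signed measure with $n$ descents, and suppose that $u=\mu*\phi\ge0$.*

*(i) We have $\sup u\le\kappa_{n+1}\int u$, and the constant is best possible.*

*(ii) For each $\varepsilon>0$ there is an $r(\varepsilon)$, independent of $n$ and $\mu$, with the following property. If $l\le2$ of the descents have length at least $r(\varepsilon)$, then $\sup u\le(1+\varepsilon)\kappa_{n+1-l}\int u$.*

*Notes:*

(1) Erdélyi (2006, 2009) proved Bernstein and Remez inequalities, sharp up to constants, for sums of a given number of shifted Gaussians. Here only the sign pattern is restricted.

(2) Bounding a nonnegative function by one term of a quadrature formula is the Markov–Krein method. Lemmas 2.1 and 2.2 are versions of standard facts about Chebyshev systems (Karlin and Studden (1966)), which we prove because our interval is unbounded. Karvonen and Särkkä (2020) study related limits in which Gaussian kernel rules become polynomial rules.

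(3) The main step is Lemma 2.3. Van Assche and Vanherwegen (1993) have monotonicity results for the nodes and the two extreme weights of rational quadrature rules. Comparison arguments based on Descartes' rule appear in Borwein and Erdélyi (1995).

Write $I_x$ for the point mass at $x$. Zeros are always counted with multiplicity. We need four lemmas.

**Lemma 2.1.** *For each $a\in R^{2N}$ there is a unique positive measure $\nu_a$ with at most $N$ support points such that $f=\nu_a*\phi$ makes $f-1$ vanish at $a_1,\dots,a_{2N}$. It has the form*

$$\nu_a=\sum_{j=1}^Nw_jI_{x_j},\qquad w_j>0,\quad x_1<\dots<x_N.$$

*The weights $w_j$ and nodes $x_j$ are smooth in $a$, and $1-f(y)$ has the sign of $\prod(y-a_i)$. For $a=0$ the $x_j$ are the zeros of $h_N$, and $w_j=1/\rho_N(x_j)$.*

**Lemma 2.2.** *Let $a\in R^{2n}$. Every real number, with at most $n$ exceptions, is a node of $\nu_{(a,\xi,\xi)}$ for some real $\xi$.*

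**Lemma 2.3.** *For $a_1\le\dots\le a_{2N}$, every weight $w_j$ is a nondecreasing function of every gap $a_{i+1}-a_i$. In particular $w_j\ge1/\kappa_N$.*

**Lemma 2.4.** *Fix $N>l\ge1$. Suppose that $a_1\le\dots\le a_{2N}$ and that $l$ of the gaps $a_{2i}-a_{2i-1}$ are at least $r$. Then $\min_jw_j\ge(1-o(1))/\kappa_{N-l}$ as $r\to\infty$, uniformly in such $a$.*

### Proof of Theorem 2.1 from Lemmas 2.1–2.4

Take $a$ from (2.1), and let $\nu=\nu_{(a,\xi,\xi)}$, $f=\nu*\phi$ and $N=n+1$. By Lemma 2.1, $(1-f)\mu\ge0$. So for every node,

$$w_j\,u(x_j)\le\int u\,d\nu=\int f\,d\mu\le\mu(R)=\int u.\tag{2.2}$$

Lemmas 2.2 and 2.3 and the continuity of $u$ give the inequality in (i). Its sharpness is shown after (4.2).

For large $n$, (ii) follows from (i), since $\kappa_{n+1}/\kappa_{n-1}\to1$. For the finitely many remaining $n$, use Lemma 2.4 in (2.2). This is legitimate because inserting $\xi,\xi$ splits at most one descent, and one of the two parts has at least half its length. ∎

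### Proof of Lemmas 2.1–2.4

We use two classical zero counts (Pólya and Szegő (1976), Part V, Chapter 1).

(Z1) A nontrivial sum $\sum P_i(y)e^{x_iy}$, with polynomials $P_i$ and distinct real $x_i$, has fewer than $\sum(\deg P_i+1)$ real zeros.

(Z2) A nontrivial sum $\sum\beta_ie^{a_ix}$, with increasing $a_i$, has no more real zeros than the sequence $(\beta_i)$ has sign changes.

They apply to translates of $\phi$ because $\phi(y-x)=\phi(y)e^{xy-x^2/2}$. We also use two simple observations.

(M) We have $\phi(y-x)=\phi(x)\sum_nh_n(x)y^n/\sqrt{n!}$. So for finitely supported $\nu$, the function $\nu*\phi-1$ vanishes to order $q$ at $0$ if and only if $\phi(x)\nu(dx)$ has the standard normal moments of all orders below $q$.

(C) Consider a sequence of positive measures $\nu$ with at most $N$ support points, such that $\nu*\phi\le1$ off a fixed compact set. Their weights are bounded, because every point is within a fixed distance of the complement of that set. Along a subsequence the weights converge and the nodes converge in $[-\infty,\infty]$. Then $\nu*\phi$ converges locally uniformly, with all derivatives, to the mixture formed from the nodes with finite limits.

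*Proof of Lemma 2.1.* If $\nu$ has $N'\ge1$ atoms, (Z1) shows that $f'$ has at most $2N'-1$ zeros. So $f-1$ has at most $2N'$. Any solution therefore has exactly $N$ atoms, and $f-1$ has no zeros beyond the prescribed ones. Since $f(\pm\infty)=0$, the sign statement follows. For two solutions, the difference of the functions $f$ has at most $2N$ terms and at least $2N$ zeros. It vanishes by (Z1), which proves uniqueness.

Let $A$ be the set of $a$ for which a solution exists. By (M), the Gauss–Hermite formula gives the stated solution at $a=0$.

The conditions on $f$ say that the divided differences $(f-1)[a_1,\dots,a_i]$, $1\le i\le2N$, vanish. These are smooth in $(a,w,x)$. If $(\dot w,\dot x)$ is a null vector of their Jacobian with respect to $(w,x)$, then

$$\sum_j\{\dot w_j+w_j\dot x_j(y-x_j)\}\,\phi(y-x_j)$$

has $2N$ zeros, so $\dot w=\dot x=0$ by (Z1). By the implicit function theorem, $A$ is open and the solution is smooth. By (C), $A$ is closed. Hence $A=R^{2N}$. ∎

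*Proof of Lemma 2.2.* For $n=0$ the single node is $\xi$. For $n\ge1$, let $y_1<\dots<y_n$ be the nodes of $\nu_a$, and put $y_0=-\infty$, $y_{n+1}=\infty$. Let $x_j(\xi)$ be the nodes of $\nu_{(a,\xi,\xi)}$.

For every $\xi$, the corresponding $f$ is at most $1$ off $[\min a_i,\max a_i]$, so (C) applies. Also $f'(\xi)=0$, which forces $x_1(\xi)\le\xi\le x_{n+1}(\xi)$.

As $\xi\to\infty$ the last node therefore escapes. Every subsequential limit has at most $n$ atoms and solves the problem for $a$, so it is $\nu_a$. Thus $x_j(\xi)\to y_j$ for all $j$. In the same way $x_j(\xi)\to y_{j-1}$ as $\xi\to-\infty$. By continuity, $x_j(\xi)$ takes every value in $(y_{j-1},y_j)$. ∎

*Proof of Lemma 2.3.* Fix $j$ and put $D_i=\partial w_j/\partial a_i$. By uniqueness, $w_j$ is invariant under translation of $a$. So it is a function of the gaps, and $\sum_iD_i=0$. Its derivative with respect to $a_{q+1}-a_q$ is $\sum_{i>q}D_i$. By continuity it suffices to show that this sum is positive when the $a_i$ are distinct.

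By (Z1) there is a unique $H(x)=\sum_{i=1}^{2N}\beta_i\phi(x-a_i)$ with

$$H(x_j)=1,\qquad H(x_l)=0\quad(l\ne j),\qquad H'(x_l)=0\quad(\text{all }l).$$

Differentiate the identity $\sum_lw_l\phi(x_l-a_p)=1$ with respect to $a_i$, multiply by $\beta_p$, and sum over $p$. The result is

$$D_i=-\beta_if'(a_i).$$

The zeros of $f-1$ are simple and $f'(a_1)>0$. Hence $D_i$ has the sign of $(-1)^i\beta_i$.

The function $H$ has at least $2N-2$ zeros, so by (Z2) the sequence $(\beta_i)$ has at least $2N-2$ sign changes. It cannot have $2N-1$, for then all the $D_i$ would have the same strict sign, whereas their sum is zero. So it has exactly $2N-2$. By (Z2) again, $H$ has only its $N-1$ double zeros. Therefore $H\ge0$, and the first nonzero $\beta_i$ is positive.

It follows that deleting one suitable term $\beta_p$ leaves a sequence with strict signs $+,-,+,\dots,+$. Thus $D_i<0$ for $i<p$ and $D_i>0$ for $i>p$. For $p\le q<2N$ this gives $\sum_{i>q}D_i>0$. For $1\le q<p$ it gives $\sum_{i>q}D_i=-\sum_{i\le q}D_i>0$.

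Closing all the gaps now yields $w_j(a)\ge w_j(0)\ge1/\kappa_N$. ∎

*Proof of Lemma 2.4.* By Lemma 2.3 we may reduce the $l$ long gaps to $r$ and all the others to $0$. After a translation, $a$ consists of the points $0,r,\dots,lr$ with multiplicities $q_0,\dots,q_l$. Here $q_0$ and $q_l$ are odd and the others are even. With $n_i=\lfloor(q_i-1)/2\rfloor$ we get

$$\sum_{i=0}^ln_i=N-l.\tag{2.3}$$

It suffices to argue along a sequence $r\to\infty$ on which each $x_j-ir$ converges in $[-\infty,\infty]$ and each $w_j\phi(x_j-ir)\in[0,1]$ converges.

Suppose $n_i\ge1$. By (M), the probability measure $\sum_jw_j\phi(x_j-ir)I_{x_j-ir}$ has the normal moments through order $2n_i$. It is therefore tight, and its limit has the normal moments through order $2n_i-1$. Such a law has at least $n_i$ support points, and if it has exactly $n_i$ it is the Gauss–Hermite law. So at least $n_i$ nodes stay within a bounded distance of $ir$.

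Next let $y=(i+\frac12)r$ with $0\le i<l$. Then $f(y)\ge1$. If $x_j-ir\le r/8$, then

$$w_j\phi(y-x_j)\le\frac{\phi(y-x_j)}{\phi(ir-x_j)}=e^{r(x_j-ir)/2-r^2/8}\le e^{-r^2/16}.$$

By symmetry the same bound holds if $x_j-ir\ge7r/8$. So the nodes with $r/8<x_j-ir<7r/8$ contribute at least $1-o(1)$ to $f(y)$. In particular there is such a node.

By (2.3) we have now found all $N$ nodes, so every count above is exact. The nodes near $ir$ have weights tending to $1/\rho_{n_i}(z)\ge1/\kappa_{N-l}$, where $z$ runs through the zeros of $h_{n_i}$. The single node in each long gap has weight at least $(1-o(1))/\phi(0)$, and $\phi(0)=\kappa_1\le\kappa_{N-l}$. ∎

## III. THE LOWER BOUND ON $\Delta_k(t)$ FOR SMALL $t$

**Theorem 3.1.** *For every $\varepsilon>0$ there is an $m_0>0$ with the following property. If $k\ge0$, $\delta\in\mathcal C_k$, $0<m\le m_0$ and $M(\delta)\le1+m^2$, then*

$$M(\theta,\delta)\ge1-(4+\varepsilon)\,\kappa_{k+1}\,m\qquad\text{for all }\theta.$$

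This gives $\Delta_k(t)\ge\min\{m_0^2,\ t^2/((4+\varepsilon)\kappa_{k+1})^2\}$. Since $\kappa_{k+1}\ge\phi(0)$, (1.1) follows.

For any $\delta$ of bounded risk, put $b(\theta)=E_\theta\psi(X)$ and $u=b'$. Since $u(\theta)=E_\theta(X-\theta)\psi(X)$,

$$M(\theta,\delta)-1=E_\theta\psi^2(X)-2u(\theta).\tag{3.1}$$

We want to apply Theorem 2.1 to $\mu=d\psi$. The obstacle is that $u$ may be slightly negative, and we must repair this without creating new short descents. In the next two lemmas $M(\delta)\le1+m^2$, and $C$ is an absolute constant.

**Lemma 3.1.** *For any such $\delta$, with $0<m\le1$, we have $u\ge-m^2/2$ and $|b|\le m$. Moreover $\int_U|\psi|<5\sqrt m$ for every interval $U$ of length one.*

**Lemma 3.2.** *Suppose also that $\delta\in\mathcal C_k$ and that $m$ is below an absolute constant. Put $r=(\frac32\log\frac1m)^{1/2}$. Then either $u(0)\le Cm^{6/5}$, or there are an open interval $J\ni0$ and a signed measure $\tilde\mu$ such that:*

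*(a) The variation of $\tilde\mu$ on unit intervals is bounded.*

*(b) $\tilde\mu$ has $k'+l$ descents, where $k'\le k$, $l\le2$, and $l$ of the descents have length $r+1$.*

*(c) The function $\tilde u=\tilde\mu*\phi$ satisfies $\max(0,u1_J)\le\tilde u\le u1_J+Cm^{6/5}$.*

### Proof of Theorem 3.1 from Lemmas 3.1 and 3.2

The problem and the class $\mathcal C_k$ are translation invariant, so we take $\theta=0$. By (3.1), $1-M(0,\delta)\le2u(0)$. In the first case of Lemma 3.2 there is nothing more to prove.

In the second case fix $\tau>0$, and put $s=(1+\tau)^{1/2}$ and $\chi(x)=e^{-\tau x^2/2}$. Completing the square gives

$$\chi(x/s)\,\tilde u(x/s)=\int\phi(x-y/s)\,e^{-\tau y^2/(2s^2)}\,\tilde\mu(dy).\tag{3.2}$$

The right side is the convolution of $\phi$ with a finite signed measure, whose descents are those of $\tilde\mu$ divided by $s$. For $m$ small, depending only on $\tau$, Theorem 2.1(ii) gives

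$$u(0)\le\tilde u(0)\le(1+\tau)\,\kappa_{k+1}\,s\int\chi\tilde u.$$

Each set $J\cap\{\chi>v\}$, $0<v<1$, is a bounded interval. Since $|b|\le m$, the integral of $u=b'$ over it is at most $2m$. Integrating over $v$ gives $\int\chi u1_J\le2m$. Hence

$$u(0)\le(1+\tau)^{3/2}\,\kappa_{k+1}\big\{2m+Cm^{6/5}(2\pi/\tau)^{1/2}\big\}.$$

Choose first $\tau$ and then $m_0$ small. Neither choice depends on $k$. ∎

### Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (3.1), $b^2-2b'\le m^2$, which gives the first claim.

The second is the argument of Hodges and Lehmann (1951). If $b(\theta_0)>m$, the inequality $b'\ge(b^2-m^2)/2$ makes $b$ infinite at a finite point to the right of $\theta_0$. If $b(\theta_0)<-m$, the same happens to the left.

Finally, integrating (3.1) over $\theta\in U$ gives $\phi(1)\int_U\psi^2\le m^2+4m\le5m$. Apply the Schwarz inequality and $5/\phi(1)<25$. ∎

*Proof of Lemma 3.2.* The function $\psi$ is locally bounded and monotone near $\pm\infty$, so by Lemma 3.1 it is bounded. Thus $\mu=d\psi$ is a finite signed measure and $u=\mu*\phi$. Assume $r\ge1$, note that $e^{-r^2/2}=m^{3/4}$, and put

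$$\eta=5(2+r)\,m^{5/4}.$$

*Step 1: distant mass.* Call $y_0$ *good* if $\psi$ is continuous at $y_0$ and $|\psi(y_0)|\le5\sqrt m$. By Lemma 3.1 every open unit interval contains a good point.

Let $y_0$ be good and $z=y_0-x\ge1$. Integrate by parts, and sum the bound of Lemma 3.1 over unit intervals. Since $z\phi(z)$ decreases for $z\ge1$,

$$\Big|\int_{(y_0,\infty)}\phi(x-y)\,\mu(dy)\Big|\le5\sqrt m\Big\{\phi(z)+\sum_{n\ge0}(z+n)\phi(z+n)\Big\}\le5\sqrt m\,(2+z)\phi(z).$$

If $z\ge r+v$ with $v\ge0$, then $(2+z)\phi(z)\le(2+r)e^{-r^2/2}\phi(v)$. Therefore

$$\Big|\int_{(y_0,\infty)}\phi(x-y)\,\mu(dy)\Big|\le\eta\,\phi(v)\qquad\text{if }y_0-x\ge r+v.\tag{3.3}$$

The mirror image of (3.3) holds for $(-\infty,y_0)$.

*Step 2: long descents separate the line.* Call $d$ *deep* if $(d-r-1,d+r+1)$ lies in a descent of $\psi$. For such a $d$, choose good points $y_-\in(d-r-1,d-r)$ and $y_+\in(d+r,d+r+1)$. On $[y_-,y_+]$ we have $\mu\le0$. So (3.3) and $u(d)\ge-m^2/2$ give

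$$u(d)\le2\eta\phi(0),\qquad\int_{[y_-,y_+]}\phi(d-y)\,|\mu|(dy)\le\tfrac12m^2+2\eta\phi(0)\le3\eta\phi(0).\tag{3.4}$$

If $d$ lies between $x$ and $y$, then $\phi(x-y)\le\phi(x-d)\phi(d-y)/\phi(0)$. Let $S$ be an open or closed half-line with endpoint $d$, and let $x$ be outside its interior. Splitting $S$ at $y_-$ or $y_+$, and using (3.3) and (3.4), we find

$$\Big|\int_S\phi(x-y)\,\mu(dy)\Big|\le4\eta\,\phi(x-d).\tag{3.5}$$

If $0$ is deep, (3.4) gives the first alternative of the lemma. Otherwise let $J=(d_-,d_+)$ be the component containing $0$ of the open set of points which are not deep. Its finite endpoints are deep. In the formulas below, terms belonging to an infinite endpoint are omitted. For every $x$,

$$\big|(\mu|_J*\phi)(x)-u(x)1_J(x)\big|\le4\eta\{\phi(x-d_-)+\phi(x-d_+)\}.\tag{3.6}$$

For $x\in J$ this is (3.5) applied to the two half-lines outside $J$. For $x\ge d_+$, write $J=(-\infty,d_+)\setminus(-\infty,d_-]$ and apply (3.5) twice. The case $x\le d_-$ is symmetric.

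*Step 3: restoring positivity.* Every point of $J$ is within $r+1$ of a point lying in no descent. So for each integer $n$ with $[n,n+1]\cap J\ne\emptyset$ we can choose a point $p_n$ which lies in no descent and is within $r+2$ of all of $[n,n+1]$. Put

$$\omega=\frac{m^2}{2\phi(r+2)}\sum_nI_{p_n},\qquad\tilde\mu=\mu|_J+4\eta(I_{d_-}+I_{d_+})+\omega.$$

On $J$ we have $\omega*\phi\ge m^2/2$. A unit interval contains $p_n$ for at most $2r+6$ values of $n$. This gives (a), and also

$$\sup\,\omega*\phi=O(re^{2r}m^{5/4})=O(m^{6/5}).$$

Since $\eta=O(m^{6/5})$ as well, (c) follows from (3.6) and $u\ge-m^2/2$.

To check (b), note that a finite $d_-$ lies in a descent of $\psi$ ending at $d_-+r+1$. Likewise a finite $d_+$ lies in one beginning at $d_+-r-1$. If $d_-$ or $d_+$ is infinite, $\psi$ has no unbounded descent on that side.

Hence $\tilde\mu$ satisfies (2.1) for the sequence formed by the $a_i$ in $J$ and the finite endpoints of $J$. Its descents are at most $k$ bounded descents of $\psi$, and one interval of length $r+1$ at each finite end of $J$. None of the added positive mass lies in these open intervals. ∎

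*Note.* Suppose that $k$ is fixed and odd, and that $a_{2k+1-i}=-a_i$ for all $i$. Then at $\theta=0$ Theorem 3.1 holds with $\kappa_k$ in place of $\kappa_{k+1}$. Indeed the sign pattern in (3.2) is then symmetric, with $n=k'+l$ descents. In (2.2) use $\nu_a$ if $n$ is odd, and $\nu_{(a,0,0)}$ if $n$ is even. This measure is symmetric and has an odd number $N$ of nodes, so $0$ is a node. Since $l$ is $0$ or $2$, we have $N-l\le k$, and Lemmas 2.3 and 2.4 apply as before. In particular, the improvement from $c_0$ to $c_1$ requires an asymmetric pattern, although the problem is symmetric.

## IV. PROCEDURES WHICH ATTAIN THE BOUND

Fix $0<\sigma\le1/10$ and put $s=(1+\sigma^2)^{1/2}$. Write $\phi_s$ for the $N(0,s^2)$ density and $\Phi$ for the standard normal distribution function. Let $z$ maximize $\rho_{k+1}$, so that $z=0$ for even $k$. Define

$$q(x)=\frac{\sum_{n\le k}h_n(z)h_n(x)}{\{\sum_{n\le k}h_n^2(z)\}^{1/2}},\qquad p=(1-\sigma)q^2+\sigma=\sum_{n=0}^{2k}\alpha_nh_n.$$

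Then $\alpha_0=1$, $p\ge\sigma$ and $\phi(z)p(z)\ge(1-\sigma)\kappa_{k+1}$. Set

$$g(x)=2\Phi(x/\sigma)-1-2\phi(x/\sigma)\sum_{n=1}^{2k}\frac{\alpha_n}{\sqrt n}\Big(\frac s\sigma\Big)^nh_{n-1}(x/\sigma),$$

$$\delta(x)=x-m\,g(x+sz),\qquad m=\frac{st}{4(1-2\sigma)\kappa_{k+1}}.\tag{4.1}$$

**Theorem 4.1.** *Let $\gamma=\{8\log(18/\sigma^2)\}^{-1}$. For $t$ small, depending only on $\sigma$, and $k\le\gamma\log(1/t)$, the estimate (4.1) is strictly increasing, belongs to $\mathcal C_k$, and satisfies*

$$M(0,\delta)\le1-t,\qquad M(\delta)\le1+\frac{1+\sigma^2}{(1-2\sigma)^2}\,(1+t^{1/10})^2\,c_kt^2.$$

The estimate is analytic, and it is odd for even $k$. Taking $\sigma$ small therefore completes the proof of Theorem 1.1.

*Proof.* Since $(\phi h_{n-1})'=-\sqrt n\,\phi h_n$,

$$g'(x)=2\phi_\sigma(x)\sum_{n=0}^{2k}\alpha_n\Big(\frac s\sigma\Big)^nh_n(x/\sigma)=2\sum_{n=0}^{2k}\frac{\alpha_n(-s)^n}{\sqrt{n!}}\,\phi_\sigma^{(n)}(x).$$

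The polynomial in the first expression has even degree, at most $2k$, and a positive leading coefficient. So $\delta\in\mathcal C_k$, and the measure $g'(x)\,dx$ has $k$ descents. The second expression gives

$$(g'*\phi)(v)=2\phi_s(v)\,p(v/s).\tag{4.2}$$

This function is positive, has integral $2$, and is at least $2(1-\sigma)\kappa_{k+1}/s$ at $v=sz$. Letting $\sigma\to0$ proves the sharpness claimed in Theorem 2.1(i).

To bound $g$ we use two standard inequalities.

- Hypercontractivity: a polynomial of degree at most $k$ satisfies $\|q\|_{L^4(\phi)}\le3^{k/2}\|q\|_{L^2(\phi)}$ (Janson (1997), Chapter 5). Hence $|\alpha_n|\le3^k$.
- Cramér's inequality: $|h_n(x)|\le1.09\,e^{x^2/4}$ (Abramowitz and Stegun (1964), 22.14.17).

Put $B=(18/\sigma^2)^k$, so that $1\le B\le t^{-1/8}$. Using $s^2\le2$ and $2k+1\le3^k$ we obtain

$$|g(x)|\le1+Be^{-x^2/(4\sigma^2)},\qquad|g'(x)|\le B/\sigma.\tag{4.3}$$

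Since $m\le t$, we have $mg^2\le4t^{3/4}$. Also $m|g'|<1$ for small $t$, so $\delta$ is strictly increasing.

With $v=\theta+sz$, (3.1) and (4.2) give

$$M(\theta,\delta)-1=m^2E_vg^2(X)-4m\,\phi_s(v)p(v/s)\le-4m\{\phi_s(v)p(v/s)-t^{3/4}\}.\tag{4.4}$$

At $\theta=0$ the term in braces is at least $(1-2\sigma)\kappa_{k+1}/s$ for small $t$. Hence $M(0,\delta)\le1-t$.

If $v^2\le\log(1/t)$, then $\phi_s(v)p(v/s)\ge\sigma\phi(0)t^{1/2}/s\ge t^{3/4}$ for small $t$. So $M(\theta,\delta)\le1$ there.

If $v^2>\log(1/t)$, then (4.3) and Minkowski's inequality give

$$\{E_vg^2(X)\}^{1/2}\le1+Be^{-v^2/(4s^2)}\le1+t^{1/10}.$$

The equality in (4.4) then yields $M(\theta,\delta)\le1+m^2(1+t^{1/10})^2$, which is the stated bound. ∎

## V. THE BEHAVIOUR FOR LARGE $k$, AND THE LAGRANGIAN FORM

The restriction on $k$ in (1.2) is of the right order. Oscillations beyond a multiple of $\log(1/t)$ gain at most a constant factor.

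**Corollary 5.1.** *There is an absolute constant $C$ such that, for all sufficiently small $t$ and all $k\ge0$,*

$$C^{-1}\le\frac{\Delta_k(t)\,\min\{k+1,\log(1/t)\}}{t^2}\le C.$$

*Proof.* The numbers $(k+1)c_k$ are bounded away from $0$ and $\infty$, and $\Delta_k$ is nonincreasing in $k$. By Theorem 1.1 it remains to bound $\Delta_k(t)$ below by a constant multiple of $t^2/\log(1/t)$.

Let $M(0,\delta)\le1-t$ and $M(\delta)\le1+m^2$, with $L=\{\log(1/m)\}^{1/2}\ge1$. The function $b=\psi*\phi$ is entire. By Lemma 3.1, $|b|\le m$ on the real axis, and

$$|b(\theta+iv)|\le e^{v^2/2}E_\theta|\psi|\le10\sqrt m\,e^{v^2/2}\le10\qquad(|v|\le L).$$

The three lines theorem gives $|b|\le10em$ for $|v|\le1/L$. Cauchy's estimate then gives $t\le2b'(0)\le20emL$, and the required bound follows. ∎

Finally let $M_\lambda(\delta)=(1-\lambda)M(\delta)+\lambda M(0,\delta)$. This is the largest Bayes risk of $\delta$ over priors with mass at least $\lambda$ at $0$.

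**Corollary 5.2.** *For fixed $k$, as $\lambda\to0$,*

$$\inf_{\delta\in\mathcal C_k}M_\lambda(\delta)=1-4\kappa_{k+1}^2\lambda^2(1+o(1)).$$

*Proof.* For the upper bound take $t=8\kappa_{k+1}^2\lambda$ in (1.2).

For the lower bound write $M(\delta)=1+m^2$. We may assume that $M_\lambda(\delta)\le1$, which forces $m^2\le\lambda/(1-\lambda)$. For small $\lambda$, Theorem 3.1 then gives

$$M_\lambda(\delta)-1\ge(1-\lambda)m^2-(4+\varepsilon)\kappa_{k+1}\lambda m.$$

Minimize over $m$ and let $\varepsilon\to0$. ∎

*Note.* For $k=0$ the value is $1-(2/\pi)\lambda^2(1+o(1))$, which soft thresholding attains. Donoho, Johnstone and Montanari (2013) found numerically that firm thresholding hardly improves on soft thresholding when many of the means are nonzero. Corollary 5.2 shows that as $\lambda\to0$ no redescending rule improves on it to first order.
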